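\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Theorem}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\dist}{\operatorname{dist}}

\title{Bi-Dimensional CDFs: Learning on Incomplete Grids\\ and Regret Between $T^{37/54}$ and $T^{11/16}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner knows a Lipschitz payoff $g$ on $[0,1]^2$ and wants to maximize $g(z)\,\PP(X\le z)$, observing one bit $\I(X_t\le z_t)$ per round. The minimax regret was known to lie between $\Omega(T^{2/3})$ and $\widetilde O(T^{7/10})$. We show that neither rate is correct: the regret is at least $\Omega(T^{37/54})$ and at most $T^{11/16+o(1)}$. These exponents differ by $1/432$.

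We also resolve the estimation problem that earlier algorithms had to avoid. Learning a CDF to accuracy $\epsilon$ on an arbitrary subset of a $K\times K$ grid, with queries confined to that subset, takes $K\epsilon^{-5/2+o(1)}$ queries in the worst case, for $\epsilon^{-1/2}\le K\le\epsilon^{-O(1)}$. At $K=1/\epsilon$ the exponent is $7/2$, against $3$ on the full grid.
\end{abstract}

\section{Introduction}

Let $F$ be the cumulative distribution function (CDF) of an unknown distribution $\cD$ on $[0,1]^2$, and let $g$ be a known Lipschitz payoff. In each of $T$ rounds a learner picks $z_t$, is told whether a fresh sample $X_t\sim\cD$ satisfies $X_t\le z_t$, and earns $g(z_t)$ if it does. Posting one price to a seller and another to a buyer is the main example.

Castiglioni, Lunghi and Marchesi \cite{CLMa} obtained regret $\widetilde O(T^{7/10})$ for this problem. They asked whether that rate is tight or the one-dimensional rate $T^{2/3}$ of \cite{KL} is attainable. They also identified a route to $T^{2/3}$. A CDF can be learned to accuracy $\epsilon$ on a full grid with $\widetilde O(\epsilon^{-3})$ queries \cite{CLMb}. If the same held on every subset of the grid, using only queries in the subset, successive elimination would have regret $\widetilde O(T^{2/3})$.

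Two later papers \cite{CLMc,BDFL} reach $\widetilde O(T^{2/3})$ for the affine payoff of bilateral trade. Both use the form of that payoff to find inexpensive queries outside the subset. This leaves two questions.
\begin{quote}
How many queries does it take to learn a CDF on an arbitrary incomplete grid? For a general Lipschitz payoff, is the second dimension free?
\end{quote}

\subsection{Main Contributions}

We answer the first question up to subpolynomial factors.

\begin{informal}[Informal version of Theorem~\ref{thm:grid}]
On a worst-case subset of the $K\times K$ grid, uniform approximation to accuracy $\epsilon$ takes $K\epsilon^{-5/2+o(1)}$ queries.
\end{informal}

The answer to the second question is no, although the cost is smaller than the known bound allows.

\begin{informal}[Informal version of Theorem~\ref{thm:regret}]
The minimax regret over Lipschitz payoffs is between $\Omega(T^{37/54})$ and $T^{11/16+o(1)}$. The upper bound also holds against an oblivious adversary.
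\end{informal}

The range of possible exponents shrinks from $[0.6666,0.7]$ to $[0.6851,0.6875]$. We do not determine the exact exponent. The hard payoff is, up to scaling, the profit of bilateral trade minus a known fee that vanishes as $T$ grows. Thus the $T^{2/3}$ rate for bilateral trade does not survive small Lipschitz changes to the objective.

\subsection{Challenges and Techniques}

\paragraph{Mass can move unseen.}
Four queries at the corners of a rectangle reveal its mass. An incomplete grid may contain no useful rectangle. Mass can then gather near one grid point without changing the CDF anywhere on the grid, and the gathered mass can pay for a bump at that point. Both lower bounds work this way. For regret, the movement must also be expensive to detect from outside the grid.

\paragraph{How much mass can gather.}
Our main lemma limits this effect inside a vertical strip. Two rows that share a column express the mass between them as a difference of CDF values at two other columns. Those columns recur in many other rows. Mass hidden in one range of heights therefore forces mass in many other ranges. Repeating this over shrinking ranges shows that hidden mass decays in proportion to the number of times a column recurs. This rate gives the exponent $5/2$.

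\paragraph{Rows against columns.}
Suppose two CDFs agree at two nearby points. Along an L-shaped path between them, the horizontal error cancels the vertical error. The strip lemma bounds each horizontal error by an average of vertical errors, and conversely. Cheap queries near the optimum ensure that few strips carry any error, which makes this pair of bounds a contraction.

\subsection{Related Works}

\paragraph{CDF learning and posted prices.}
Comparing CDF values along L-shaped paths is due to \cite{CLMa}. Lemma~\ref{lem:shift} adapts the dyadic decomposition of \cite{CLMb}. Br\"ustle, Di Gregorio, Fusco and Leonardi \cite{BDFL} build queries from a reference distribution and turn them into an adversarial regret bound, and we follow that plan. Our base distribution is a continuous version of the equal-revenue instance in \cite{BCLM}.

\paragraph{General tools.}
The final reduction combines the information analysis of \cite{RV} with minimax duality, as in \cite{BDKP,FRSS}. Passing from a leave-one-out statement to a sampling procedure follows \cite{Cla,KLMZ}. Lemma~\ref{lem:graph} uses the entropy method for random walks of \cite{BDKY}.

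\section{Preliminaries}

A \emph{payoff} is a function $g:[0,1]^2\to[-1,1]$ that is $1$-Lipschitz in the $\ell_1$ norm. Inequalities between points are coordinatewise. The regret is
\[
R_T=T\sup_z g(z)F(z)-\E\sum_{t\le T}g(z_t)F(z_t).
\]
Write $R_T^\star=\sup_g\inf_{\text{algorithms}}\sup_{\cD}R_T$. Bilateral trade with seller price $x$ and buyer price $1-y$ is the case $g(x,y)=1-x-y$.

\subsection{Grids and Perturbations}

Let $\cG^U(K)=\{0,\frac1{K-1},\dots,1\}^2$. A \emph{query} at $z$ returns $\I(X\le z)$ for a fresh $X\sim\cD$. Let $\mathsf Q(K,\epsilon)$ be the least integer with the following property. For every $\cG\subseteq\cG^U(K)$, some algorithm makes at most $\mathsf Q(K,\epsilon)$ queries, all in $\cG$, and for every $\cD$ estimates $F$ within $\epsilon$ on all of $\cG$ with probability at least $2/3$.

Rounding $X$ up to a grid changes no query on that grid. So in the upper bounds all measures are finitely supported. A \emph{perturbation} of a measure $\mu\ge0$ is a function
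\[
f(x,y)=\sigma([0,x]\times[0,y]),\qquad \sigma=\nu-\mu,\quad\nu\ge0 .
\]
If $f$ is a perturbation, so is $\lambda f$ for $\lambda\in[0,1]$. We write $\omega=\nu+\mu$, so that
\begin{equation}\label{eq:omega}
|\sigma|\le\omega=\sigma+2\mu .
\end{equation}

\subsection{Two Basic Tools}

The first tool applies to any meaning of ``$Y$ determines $a$''.

\begin{lemma}\label{lem:loo}
Let $|A|\ge N$. Suppose every $N$-subset $B\subseteq A$ has at least $\gamma N$ points $a$ that are determined by $B\setminus\{a\}$. Then a uniformly random $(N-1)$-subset of $A$ determines, in expectation, at least a $\gamma$ fraction of the other points.
\end{lemma}

\begin{proof}
Drawing the subset and then another point $a$ is the same as drawing $B$ and then $a\in B$.
\end{proof}

For a function $u$ on the vertices of a graph, $|\nabla_eu|$ is the absolute difference of its values at the ends of $e$.

\begin{lemma}\label{lem:graph}
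Consider a distribution on the oriented edges of a multigraph with at most $V$ vertices, $V\ge2$. Let $E$ be a set of edges of probability at least $1-\delta$, where $0<\delta\le1$. Suppose the distribution and $E$ are invariant under reversal. Then there is a set of \emph{controlled} edges, of probability at least $1-4\delta$, such that for every controlled $e$ and every $u$,
\[
|\nabla_eu|\le O(\delta^{-2}\ln V)\,\max_v\E\bigl[\,|\nabla_{e'}u|\,\I(e'\in E)\bigm| e'\text{ starts at }v\bigr].
\]
\end{lemma}

\begin{proof}
Call the maximum $\mathsf m$, and assume $\delta<1/4$. Start from $E$. While some vertex retains less than a $\delta$ fraction of its original outgoing probability, delete it with its edges. This removes probability at most $2\delta$. Let $(v_j)$ be the stationary random walk on what remains, with kernel $P$. From any vertex, the expected absolute change of $u$ in one step is at most $\mathsf m/\delta$.

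The conditional entropies $h_j=H(v_j\mid v_0)$ lie in $[0,\ln V]$, and
\[
h_{j+1}-h_j=I(v_1;v_{j+1}\mid v_0)=\E\,\mathrm{KL}\bigl(P^j(v_1,\cdot)\,\|\,P^{j+1}(v_0,\cdot)\bigr).
\]
So this quantity is at most $\delta/2$ for some $j\le2\delta^{-1}\ln V$. By the inequalities of Markov and Pinsker, the two laws have total variation distance at most $1/2$, except on edges of probability at most $\delta$. For any other edge, sum the inequality $|u(v_0)-u(v_1)|\le|u(v_0)-u(v)|+|u(v_1)-u(v)|$ over $v$ against the minimum of the two laws. This gives $\frac12|u(v_0)-u(v_1)|\le(2j+1)\mathsf m/\delta$.
\end{proof}

\section{Main Results and Proof Plan}

\begin{theorem}\label{thm:grid}
Fix $c\ge1$ and $\eta>0$. For small $\epsilon$ and $\epsilon^{-1/2}\le K\le\epsilon^{-c}$,
\[
\Omega(K\epsilon^{-5/2})\le\mathsf Q(K,\epsilon)\le O(K\epsilon^{-5/2-\eta}).
\]
The upper bound is attained in polynomial time.
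\end{theorem}

\begin{theorem}\label{thm:regret}
For every $\eta>0$,
\[
\Omega(T^{37/54})\le R_T^\star\le O(T^{11/16+\eta}).
\]
The upper bound holds for every fixed sequence $X_1,\dots,X_T$, against the best point in hindsight.
\end{theorem}

The hard payoff depends on $T$. The regret algorithm comes from the minimax theorem, and we make no claim about its running time.

Section~\ref{sec:strip} proves the strip lemma. Section~\ref{sec:grid} applies it once to obtain the upper bound of Theorem~\ref{thm:grid}. Section~\ref{sec:design} applies it alternately to rows and columns to explore cheaply near the optimum. Section~\ref{sec:lower} proves both lower bounds, and Section~\ref{sec:together} finishes the regret upper bound. In the upper bounds we multiply probabilities by a large number $n$, so that errors of size $n^{o(1)}$ are acceptable.

\section{Relative Learning Inside a Strip}\label{sec:strip}

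Put $\kappa=\lceil\exp(\ln^{3/4}n)\rceil=n^{o(1)}$. A \emph{strip with parameters $(k,M)$} is a set $\mathcal X\subseteq[0,1]$ of at most $k$ columns with $\mu((\min\mathcal X,\max\mathcal X]\times[0,1])\le M$. \emph{Slots} are closed intervals of heights $J_1,J_2,\dots$, possibly single heights, with $\max J_t\le\min J_{t+1}$. Slot $t$ carries a set of columns $\mathcal X_t\subseteq\mathcal X$. For a perturbation $f$, its \emph{error} is
\[
e_t=\max_{x,x'\in\mathcal X_t}\ \min_{y\in J_t}|f(x',y)-f(x,y)| .
\]

\begin{lemma}[Strip lemma]\label{lem:strip}
Fix $c\ge1$. There is $\Gamma=n^{o(1)}$ such that the following holds for large $n$. Consider a strip with parameters $(k,M)$ and $H$ slots, each carrying $\kappa$ columns, where $M\ge n^{1/c}$ and $kM\le H\le n^c$. Then some slot $t$ has distinct columns $x,x'\in\mathcal X_t$ such that, for every perturbation $f$ and every $\theta\ge1$,
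\begin{equation}\label{eq:link}
\max_{y\in J_t}|f(x',y)-f(x,y)|\le\Gamma\Bigl(\theta+\frac{kM}{H}\sum_{t'}(e_{t'}-\theta)_+\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove \eqref{eq:link} with $n^{3c/q+o(1)}$ in place of $\Gamma$, for each fixed integer $q\ge4$. Set
\[
C=\exp(\ln^{1/3}n),\quad L=\lceil C^q\rceil,\quad S=\Bigl\lfloor\frac{\ln M}{q\ln C}\Bigr\rfloor,\quad R=qS,\quad m=2SL .
\]
Then $S=\Theta(\ln^{2/3}n)$. Put $d=H/(kM)$ and $d_r=(H/k)C^{-r}$, so that $d_0\ge\dots\ge d_R\ge d\ge1$. Steps 1--3 choose $t$ without reference to $f$. Steps 4 and 5 prove the inequality.

\paragraph{Step 1: windows and blocks.}
A \emph{window} is a node of a balanced binary tree whose leaves are the slots in order. When measuring mass, we identify the window of slots $t_1,\dots,t_2$ with the heights $(\min J_{t_1},\max J_{t_2}]$. Let $\deg(x,W)$ be the number of slots in $W$ that carry $x$. For $x\in\mathcal X_t$ and $0\le r\le R$, take the largest window $W\ni t$ with $\deg(x,W)\le d_r$. The sequence of depths of these windows is the \emph{profile} of $(x,t)$. There are $\exp(O(\ln^{2/3}n\ln\ln n))$ profiles.

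Arrange the columns, in order, as the leaves of a tree of arity $\lceil\exp(\ln^{2/3}n)\rceil$ and depth $O(\ln^{1/3}n)$. A set of leaves that meets fewer than $2m$ children of every node has size at most $(2m)^{\rm depth}=\exp(O(\ln^{2/3}n))$. By the choice of $\kappa$, each $\mathcal X_t$ therefore contains columns
\[
x_{-m}(t)<\dots<x_{-1}(t)<x_1(t)<\dots<x_m(t)
\]
that share a profile and lie in distinct children of one node. Let $\beta_i(t)$ be the set of columns in the child containing $x_i(t)$. Let $W_0(t)\supseteq\dots\supseteq W_R(t)$ be the common windows. For $1\le i\le m$ define
\[
I_i=(\min\beta_{-i},\max\beta_i],\qquad I_i^\circ=(\max\beta_{-i},\min\beta_i].
\]
Then $I_i^\circ\subseteq(x_{-i},x_i]\subseteq I_i$, and $I_{i-1}\subseteq I_i^\circ$ for $i>1$.

\paragraph{Step 2: most slots behave regularly.}
Fix $i$. The \emph{type} of $t$ consists of its profile and the blocks $\beta_{-i}(t),\beta_i(t)$. Given either of the columns $x_{\pm i}(t)$, at most $\kappa^{1/3}$ types are possible. For each sign, let $U_r^\pm(t)$ be the set of slots in $W_r(t)$ that have the same type and the same column $x_{\pm i}$ as $t$. These sets partition the slots, the partitions refine as $r$ grows, and $|U_r^\pm(t)|\le d_r$. We omit the sign in the rest of this step and take $t$ uniformly at random.

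The window $W_r(t)$ is either the root or a child of a window in which the column has degree above $d_r$. Degrees sum to at most $\kappa H$ at each depth. So there are $O(k+\kappa H\ln n/d_r)$ possible pairs of a column and a window, and at most $\kappa^{3/2}H/d_r$ sets $U_r$. Hence
\begin{equation}\label{eq:size}
\PP(|U_r(t)|<\lambda d_r)\le\kappa^{3/2}\lambda\qquad(\lambda>0).
\end{equation}
Inside $W_r(t)$, fewer than $C$ windows of a given depth have degree above $d_{r+1}$ for that column. So each $U_r$ splits into at most $2C$ sets $U_{r+1}$. Thus $\zeta_r=\ln(2C|U_{r+1}(t)|/|U_r(t)|)$ satisfies $\PP(\zeta_r<-\lambda)\le e^{-\lambda}$. Also
\[
\sum_{r<R}\zeta_r\le R\ln2+\ln(d_0/|U_0(t)|).
\]
Together with \eqref{eq:size}, these give $\sum_r\E(\zeta_r)_+=O(\ln^{3/4}n)$. Therefore the expected number of $r$ that violate
\begin{equation}\label{eq:split}
|U_{r+1}(t)|\le C^{-1+1/q}|U_r(t)|
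\end{equation}
is $O(\ln^{3/4}n/\ln C)=o(S)$.

For a \emph{stage} $s\in\{0,\dots,S-1\}$, call $t$ \emph{regular} for $(s,i)$ if, for both signs, \eqref{eq:split} holds for $sq\le r<sq+q$ and $|U_R(t)|\ge d/\kappa^2$. The probability of being irregular, averaged over $s$, is $o(1)$ uniformly in $i$.

Moreover, with probability $1-o(1)$,
\begin{equation}\label{eq:light}
\mu(I_m(t)\times W_r(t))\le MC^{-r}\ln^4n\qquad\text{for all }r .
\end{equation}
Indeed, at each depth at most $C^r/\ln^4n$ windows have more mass than this in the strip. Each of them equals $W_r(t)$ for at most $kd_r$ slots. Now sum over depths and over $r$.

\paragraph{Step 3: choosing the slot.}
For each $(s,i)$, put $r=sq$ and $r'=r+q-1$, and define a graph whose vertices are the sets $U_r^+$. To draw an edge, take $t_1$ uniform and $t_2$ uniform in $U_{r'}^-(t_1)$, and join $U_r^+(t_1)$ to $U_r^+(t_2)$. This law is symmetric. Let $E$ consist of the edges with both slots regular. Apply Lemma~\ref{lem:graph} with $\delta=\delta_{s,i}=\max\{1/\ln n,\,1-\PP(E)\}$.

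Call $t$ \emph{good} for $(s,i)$ if $U_{r'}^-(t)$ contains
\begin{itemize}
\item[(a)] a controlled edge $(t_1,t_2)$ with $t_1$ before $W_{r+q}(t)$ and $t_2$ after it, and
\item[(b)] at least $d/\kappa^3$ slots after $W_{r+q}(t)$.
\end{itemize}
Put $\gamma=\delta^{1/3}$. For regular $t$, the window $W_{r+q}(t)$ holds at most a $C^{-1/2}\le\gamma$ fraction of $U_{r'}^-(t)$. Since $t$ is uniform within this set, a $\gamma$ fraction lies on each side of the window, except with probability $O(\gamma)$. By Markov's inequality, less than a $\gamma^2$ fraction of the pairs in the set are uncontrolled, except with probability $O(\gamma)$. So $t$ is good with probability $1-O(\delta_{s,i}^{1/3})$. Averaged over $(s,i)$, this is $1-o(1)$.

Draw $\tau$ uniformly from $\{1,\dots,SL\}$ and put $i_s=\tau+(S-s)L$. Call stage $s$ \emph{successful} if $t$ is good for $(s,i)$ for at least half of the $L$ indices $i\in(i_{s+1},i_s]$. A given $i$ falls in this range with probability at most $1/S$. So the expected number of unsuccessful stages is $o(m/L)=o(S)$.

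We need one last graph. Take $i=1$, and let each slot $t$ be an edge between $U_R^-(t)$ and $U_R^+(t)$, with uniform probabilities and orientations. Let $E$ consist of the edges whose ends both have size at least $d/\kappa^2$. By \eqref{eq:size}, Lemma~\ref{lem:graph} applies with $\delta=1/\ln n$.

We can now fix $t$ and $\tau$ such that \eqref{eq:light} holds, $t$ is controlled in the last graph, and only $b=o(S)$ stages are unsuccessful. From now on $I_i$ and $W_r$ refer to this $t$.

\paragraph{Step 4: hidden mass decays.}
Fix $f$ and $\theta$, and let $\Xi$ be the expression in parentheses in \eqref{eq:link}. If a random slot $t'$ takes each value with probability at most $\lambda/d$, where $\lambda\ge1$, then
\begin{equation}\label{eq:noise}
\E\,e_{t'}\le\lambda\Xi .
\end{equation}
Put $\omega_s=\omega(I_{i_s}\times W_{sq})$, a nonincreasing sequence. We claim that at every successful stage
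\begin{equation}\label{eq:decay}
\omega_{s+1}\le2M+\kappa^3\Xi
\qquad\text{and}\qquad
\omega_{s+1}\le C^{3-q}\omega_s+\kappa^3(\Xi+MC^{-sq}).
\end{equation}
Let $r,r'$ be as in Step 3. The sets $I_i\setminus I_i^\circ$ are disjoint, so some good index $i\in(i_{s+1},i_s]$ has
\[
\vartheta:=\omega((I_i\setminus I_i^\circ)\times W_r)\le2\omega_s/L .
\]
For each slot $t'$, choose a height $y(t')\in J_{t'}$ at which the values of $f$ in columns $x_{\pm i}(t')$ differ by at most $e_{t'}$.

By (b) and \eqref{eq:noise}, some slot $t'$ after $W_{r+q}$ has the type of $t$ and $e_{t'}\le\kappa^3\Xi$. The rectangle $(x_{-i}(t'),x_i(t')]\times[0,y(t')]$ contains $I_{i_{s+1}}\times W_{r+q}$, and its $\sigma$-mass is at most $e_{t'}$. By \eqref{eq:omega}, this proves the first bound in \eqref{eq:decay}.

For the second, let $y_0$ be the lower end of $W_r$. The vertices of graph $(s,i)$ with the type of $t$ and window $W_r$ form a union of components. On these vertices put $u(U_r^+(t'))=f(x_i(t'),y_0)$, and elsewhere put $u=0$. Each slot $t'$ in these components satisfies
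\[
\bigl|f(x_i(t'),y_0)-f(x_{-i}(t'),y_0)+\sigma(I_i^\circ\times(y_0,y(t')])\bigr|\le e_{t'}+\vartheta .
\]
The two slots $t_1\le t_2$ of an edge share the column $x_{-i}$. Subtracting their inequalities gives
\begin{equation}\label{eq:edge}
\Bigl|\,|\nabla u|-\bigl|\sigma(I_i^\circ\times(y(t_1),y(t_2)])\bigr|\,\Bigr|\le e_{t_1}+e_{t_2}+2\vartheta .
\end{equation}
In particular $|\nabla u|\le\omega(I_i^\circ\times W_{r'}(t_1))+e_{t_1}+e_{t_2}+2\vartheta$.

Condition on an edge starting at a vertex $U$ that contains a regular slot. By \eqref{eq:split}, the edge belongs to $E$ and has any given window $W_{r'}(t_1)$ with probability at most $C^{2-q}$. These windows are disjoint subsets of $W_r$. Also, each of $t_1,t_2$ takes any given value with probability at most $1/|U|\le\kappa^2/d$. So Lemma~\ref{lem:graph} gives
\[
|\nabla u|\le O(\ln^3n)\,(C^{2-q}\omega_s+\kappa^2\Xi)
\]
on every controlled edge. For the edge in (a), the rectangle in \eqref{eq:edge} contains $I_{i_{s+1}}\times W_{r+q}$. Bound its $\sigma$-mass by \eqref{eq:edge} and its $\mu$-mass by \eqref{eq:light}. Then \eqref{eq:omega} gives the second bound in \eqref{eq:decay}.

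Use the first bound at the first successful stage and the second at all later ones. At least $S-s-1-b$ successful stages follow stage $s$, and there are $S-b$ in total. Hence
\[
\omega_S\le O(S\kappa^3)\bigl(\Xi+MC^{-qS}C^{3S+q(b+1)}\bigr)\le n^{3c/q+o(1)}\,\Xi,
\]
where we used $C^{qS}\le M\le C^{q(S+1)}$ and $\Xi\ge1$.

\paragraph{Step 5: from mass to differences.}
Fix $y\in J_t$. In the last graph, consider the vertices with the type of $t$ and window $W_R$. Let $u$ equal $f(x,y)$ at such a vertex with column $x$, and $0$ elsewhere. Since $I_1\subseteq I_{i_S}$, every edge $t'$ has $|\nabla u|\le e_{t'}+\omega_S$. The edge $t$ is controlled, so Lemma~\ref{lem:graph} and \eqref{eq:noise} give
\[
|f(x_1(t),y)-f(x_{-1}(t),y)|\le O(\ln^3n)\,(\omega_S+\kappa^2\Xi).\qedhere
\]
\end{proof}

We use the lemma in the following form. Give each of any number of slots a \emph{cluster} of points, and assign each point a column of the strip. Repeated columns are allowed. Fix $k,M,H$ as in Lemma~\ref{lem:strip}. Call two points of a cluster \emph{linked} if their columns satisfy \eqref{eq:link} for all $f$ and $\theta$, with the sum taken over all the clusters.

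\begin{corollary}\label{cor:link}
With fewer than $H$ exceptions, every cluster has the following properties. Any $\kappa$ of its points include a linked pair. Any nonempty subset $P$ of it contains at least $|P|/\kappa$ points linked to one common point.
\end{corollary}

\begin{proof}
Points with equal columns are linked. If $H$ clusters each contained $\kappa$ pairwise unlinked points, these would contradict Lemma~\ref{lem:strip}, since removing points or clusters cannot increase the sum in \eqref{eq:link}. For the second property, a maximal set of pairwise unlinked points of $P$ has fewer than $\kappa$ elements, and every point of $P$ is linked to one of them.
\end{proof}

\section{Uniform Approximation on an Incomplete Grid}\label{sec:grid}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:grid}]
Let $\eta$ be small, $n=\epsilon^{-1-\eta}$, $\mu=n\cD$ and $N=\lceil Kn^{1/2+2\eta}\rceil$. Say that $Y$ \emph{determines} $a$ if every perturbation with $|f|\le1$ on $Y$ has $|f(a)|\le6\Gamma$.

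Let $B\subseteq\cG$ have $N$ points, which forces $K\ge\sqrt n$. Divide the columns into $O(\sqrt n)$ strips with parameters $k=\lceil K/\sqrt n\rceil$ and $M=\sqrt n$. In each row of each strip, group the points of $B$ into clusters of size $\kappa$, each with that row as its slot. This leaves $O(\kappa K\sqrt n)$ points unused. Apply Corollary~\ref{cor:link} in each strip with $H=\lceil kMn^\eta\rceil$. There are $O(Kn^{1/2+\eta})$ exceptions in total, so at least $N/(2\kappa)$ clusters contain a linked pair $a,b$.

Suppose $|f|\le1$ on $B\setminus\{a\}$. The cluster of $a$ has error at most $2+|f(a)|$, and every other cluster has error at most $2$. So \eqref{eq:link} with $\theta=2$ gives
\[
|f(a)|\le1+\Gamma\,(2+n^{-\eta}|f(a)|).
\]
Hence $B\setminus\{a\}$ determines $a$, and Lemma~\ref{lem:loo} applies with $\gamma=1/(2\kappa)$.

To \emph{measure} a point, the algorithm queries it $O(n^2\ln K)$ times and takes the mean. A point is \emph{settled} if the CDFs of all distributions on $\cG^U(K)$ that match the measurements within $1/(2n)$ agree at that point within $\epsilon$. Two linear programs test this. In each round, the algorithm measures $N-1$ random unsettled points of $\cG$, or all of them if fewer than $N$ remain. After $O(\kappa\ln K)$ rounds it outputs any matching CDF.

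For the analysis, draw the measurements of all points in advance. With probability $9/10$ they are all accurate within $1/(2n)$. On this event $\cD$ matches them, and any point determined by the measured points is settled, because $12\Gamma/n\le\epsilon$. Each round then multiplies the expected number of unsettled points by at most $1-1/(2\kappa)$, so with probability $9/10$ none remains at the end. The number of queries is $O(\kappa Nn^2\ln^2K)=K\epsilon^{-5/2-O(\eta)}$. Rescaling $\eta$ finishes the proof.
\end{proof}

\section{Explore Cheaply Near the Optimum}\label{sec:design}

We now work on $\cG^U(T+1)$. Fix a reference distribution $\bar\cD$ on this grid, with CDF $\bar F$ and gaps $\Delta(z)=\max_{z'}g(z')\bar F(z')-g(z)\bar F(z)$. This section proves the following.

\begin{lemma}\label{lem:design}
Fix $\eta>0$ and let $T$ be large. For every $\rho\in[1/T,4]$ there are weights $\pi_\rho\ge0$ on the grid such that
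\[
\sum_z\pi_\rho(z)(\rho+\Delta(z))\le T^\eta\rho^{-6/5},
\]
and, for every CDF $F$ on the grid and every $a$ with $\Delta(a)\le\rho$,
\[
|F(a)-\bar F(a)|\le\frac\rho2+\sum_z\pi_\rho(z)\,(F(z)-\bar F(z))^2 .
\]
\end{lemma}

It suffices to prove this for small $\eta$ with $T^{O(\eta)}$ in place of $T^\eta$. Put $A=\{\Delta\le\rho\}$, $n=T^\eta/\rho$ and $\mu=n\bar\cD$.

\subsection{Moving Inside a Cell}

Let $w$ be a power of two with $1\le w\le4n$. A \emph{vertical $w$-strip} is a class of columns $x$ with the same value of $\lfloor n(x+\bar F(x,1))/w\rfloor$. Horizontal strips are defined symmetrically, and a \emph{$w$-cell} is the intersection of one strip of each kind. There are at most $2n/w+1$ strips in each direction. The $\mu$-mass between two columns of a strip is below $w$, and $\Delta$ varies by at most $2w/n$ on a cell. A cell is \emph{occupied} if it meets $A$.

\begin{lemma}\label{lem:shift}
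There is a set $Z_w$ of $O(n\ln n)$ points in occupied $w$-cells with the following property. Let $z,z'$ lie in one row of an occupied $w$-cell. If a perturbation has $|f|\le1$ on the points of $Z_w$ in the vertical strip of that cell, then $|f(z)-f(z')|=O(\ln n)$. The same holds with the coordinates exchanged.
\end{lemma}

\begin{proof}
Let $x^{(j)}$ be the first column of the $2^j$-strip containing $x$. Call an interval \emph{basic} if it has the form $(x^{(j+1)},x^{(j)}]$ with $2^{j+1}\le w$, or the form $(x,x']$ with $x,x'$ the first and last columns of a $1$-strip. There are $O(n)$ basic intervals, and the masses $\mu(I\times[0,1])$ sum to $O(n\ln n)$.

For a basic $I$, consider the rows $y$ in which its endpoints lie in an occupied $w$-cell. Group these rows by the integer part of $\mu(I\times[0,y])$. Put both endpoints into $Z_w$ in the lowest and highest row of each group. Since $\nu(I\times[0,y])$ is monotone in $y$, the hypothesis gives $|\sigma(I\times[0,y])|\le3$ in all these rows.

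For the interval of a $1$-strip, \eqref{eq:omega} then gives $\omega(I\times[0,y])\le5$, so $|f(x,y)-f(x^{(0)},y)|\le5$. Now telescope along $x^{(0)},x^{(1)},\dots$ to the first column of the $w$-strip. Add the symmetric points for the other direction.
\end{proof}

\subsection{Alternating Between Rows and Columns}

Let $D$ be the least power of two above $n^{1/5+\eta}$, and let $N=\lceil n^{6/5+4\eta}\rceil$. Call a perturbation \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{z\in Z_w}f(z)^2\le w/D\qquad\text{for every }w .
\end{equation}

\begin{lemma}\label{lem:contract}
Every $N$-subset $B\subseteq A$ has at least $N/n^{o(1)}$ points $a$ with the following property: every admissible $f$ with $|f|\le1$ on $B\setminus\{a\}$ has $|f(a)|\le n^{o(1)}$.
\end{lemma}

\begin{proof}
Put $\ell=\lceil1/\eta\rceil+1$ and $m_0=2\kappa^{4\ell^2}=n^{o(1)}$. Call a cell \emph{full} if it contains at least $m_0$ points of $B$.

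\paragraph{Choosing the scale.}
By \eqref{eq:adm} and Lemma~\ref{lem:shift}, every point of $B$ in a full $D$-cell has the required property. So assume at least half of $B$ lies in no full $D$-cell. Assign each such point to the smallest full cell containing it. A cell receives points only from its non-full children, hence fewer than $4m_0$. So for some $w>D$ there are at least $N/n^{o(1)}$ full $w$-cells. Since there are at most $(2n/w+1)^2$ cells,
\begin{equation}\label{eq:w}
w\le n^{2/5-2\eta+o(1)}\le n^{-4\eta+o(1)}D^2 .
\end{equation}
Let $b$ be the least power of two above $n^\eta$. Let $\mathcal K=\{1,b,b^2,\dots\}$, ending at the first $k$ with $w/k\le D$. Then $|\mathcal K|\le\ell$, and every $k\in\mathcal K$ satisfies $k\le bw/D\le n^{-2\eta}D$. To \emph{round a column at resolution $k$} means to replace it by the first column of its $(w/k)$-strip, and likewise for rows.

\paragraph{Refining the clusters.}
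Start with one cluster of $m_0$ points of $B$ in each full $w$-cell. Perform $2\ell$ rounds of the following operation, which does not depend on $f$.

For every vertical $w$-strip and every $k\in\mathcal K$, apply Corollary~\ref{cor:link} to the current clusters in the strip. Use columns rounded at resolution $k$, the height ranges of the cells as slots, $M=w$ and $H=Dw$. Do the same for horizontal strips. Discard all exceptional clusters. Shrink each remaining cluster by the second property of the corollary, once for each direction and each $k$.

A round divides cluster sizes by at most $\kappa^{2\ell}$ and discards $O(nD)=O(n^{-3\eta}N)$ clusters. So at least $N/n^{o(1)}$ clusters survive, each with at least two points. We show that any point $a$ of a surviving cluster has the required property.

\paragraph{Few strips need a fine resolution.}
Fix an admissible $f$ with $|f|\le1$ on $B\setminus\{a\}$. For a $w$-strip $V$, let $k_V$ be the least $k\in\mathcal K$ such that $|f|\le1$ on the points of $Z_{w/k}$ in $V$. It exists by \eqref{eq:adm}. If $k_V=k>1$, then $V$ contains a point of $Z_{bw/k}$ where $|f|>1$. By \eqref{eq:adm}, at most $bw/(kD)$ parallel strips do so. By \eqref{eq:w}, in each direction,
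\begin{equation}\label{eq:few}
\sum_{V:\,k_V>1}k_V\le\ell bw/D\le n^{-2\eta}D .
\end{equation}

Consider a cluster $P$ in vertical strip $V$ and horizontal strip $V'$. For $p\in P$, let $x_p$ be its column rounded at resolution $k_V$ and $y_p$ its row rounded at resolution $k_{V'}$. Then $|f(x_p,y_p)-f(p)|=O(\ln n)$. To see this, apply Lemma~\ref{lem:shift} twice, making the move at the smaller scale first so that both moves stay in occupied cells. Define
\[
h(P)=\max|f(x_{p'},y)-f(x_p,y)|,\qquad v(P)=\max|f(x,y_{p'})-f(x,y_p)|,
\]
where the maxima are over $p,p'\in P$ and over the rows $y$ and columns $x$ of the cell. Note that $h(P)=0$ if $k_V=1$, and $v(P)=0$ if $k_{V'}=1$. The L-shaped path between two rounded points gives
\begin{equation}\label{eq:L}
f(p')-f(p)=[f(x_{p'},y_p)-f(x_p,y_p)]+[f(x_{p'},y_{p'})-f(x_{p'},y_p)]+O(\ln n).
\end{equation}
So the error of $P$ in strip $V$, at resolution $k_V$, is at most
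\begin{equation}\label{eq:err}
v(P)+c_0\ln n+|f(a)|\,\I(a\in P)
\end{equation}
for a constant $c_0\ge1$. The symmetric bound holds in $V'$.

\paragraph{The contraction.}
We claim that after $j$ rounds every cluster satisfies
\[
h(P)\le\theta_j+k_V\Lambda_j,\qquad v(P)\le\theta_j+k_{V'}\Lambda_j,
\]
where $\theta_0=0$, $\Lambda_0=O(n)+2|f(a)|$, and
\[
\theta_{j+1}=2\Gamma(\theta_j+c_0\ln n),\qquad\Lambda_{j+1}=2\Gamma\bigl(n^{-2\eta}\Lambda_j+|f(a)|/D\bigr).
\]
For $j=0$, apply Lemma~\ref{lem:shift} to the perturbation $f\sqrt{D/w}$. It shows that $h(P)$ and $v(P)$ are $O(\sqrt{w/D}\ln n)=O(n)$.

For the inductive step, use \eqref{eq:link} in $V$ with $k=k_V$ and $\theta=\theta_j+c_0\ln n$. The clusters of $V$ lie in distinct horizontal strips. So by \eqref{eq:err} and \eqref{eq:few}, the sum in \eqref{eq:link} is at most $n^{-2\eta}D\Lambda_j+|f(a)|$. Its coefficient is $kM/H=k_V/D$. All points of the refined cluster are linked to a common point, which gives the bound on $h$. The bound on $v$ is symmetric.

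For large $n$ we have $2\Gamma n^{-2\eta}\le n^{-\eta}\le1/2$. So $\theta_{2\ell}=n^{o(1)}$ and $\Lambda_{2\ell}\le n^{-2}\Lambda_0+4\Gamma|f(a)|/D$. Since $k\le n^{-2\eta}D$, it follows that $k\Lambda_{2\ell}\le1+|f(a)|/4$ for all $k\in\mathcal K$. Apply \eqref{eq:L} to $a$ and another point of its cluster to get $|f(a)|\le n^{o(1)}+|f(a)|/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Apply Lemmas~\ref{lem:contract} and~\ref{lem:loo} repeatedly to the points of $A$ not yet determined. When fewer than $N$ remain, take them all. This yields $Y\subseteq A$ with $|Y|\le Nn^{o(1)}\ln T$ such that every admissible $f$ with $|f|\le1$ on $Y$ has $|f|\le n^{o(1)}\le T^\eta/2$ on $A$. Put
\[
\|f\|^2=\sum_{z\in Y}f(z)^2+\sum_w\frac Dw\sum_{z\in Z_w}f(z)^2 .
\]
For $f=n(F-\bar F)$, the function $f/\max\{1,\|f\|\}$ is an admissible perturbation bounded by $1$ on $Y$. Hence $|f(a)|\le\frac12T^\eta(1+\|f\|^2)$ on $A$, that is,
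\[
|F(a)-\bar F(a)|\le\tfrac\rho2+\tfrac\rho2n^2\|F-\bar F\|^2 .
\]
The last term defines $\pi_\rho$. The quantity $\rho+\Delta$ is at most $2\rho$ on $Y$, and at most $2\rho+2w/n\le4w\rho$ on $Z_w$. Therefore
\[
\sum_z\pi_\rho(z)(\rho+\Delta(z))=O(\rho^2n^2)\,(|Y|+Dn\ln^2n)=T^{O(\eta)}\rho^{-6/5}.\qedhere
\]
\end{proof}

\section{Hide a Bump}\label{sec:lower}

Both lower bounds start from one distribution $\cD_0$. On $Q=[0,\frac14]^2$ its CDF is
\[
F_0(x,y)=\frac1{4(1-x-y)},
\]
and its remaining mass is at $(1,1)$. It has density at least $1/2$ inside $Q$, and linear density at least $1/4$ on the left and bottom edges of $Q$. We have $F_0\in[\frac14,\frac12]$ except at $(1,1)$. Also $(1-x-y)F_0\le\frac14$ everywhere, with equality on $Q$. Put $Q_0=[0.1,0.15]^2$.

Let $F_a=F_0+f_a$ be the CDF of a distribution $\cD_a$, with $|f_a|\le1/20$, and put $V_a=\sum_tf_a(z_t)^2$. A query at $z$ contributes at most $7f_a(z)^2$ to the KL divergence between the laws $\PP_0$ and $\PP_a$ of the transcript. By the chain rule and Pinsker's inequality,
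\begin{equation}\label{eq:test}
\E_0V_a\le1/100\quad\Longrightarrow\quad\mathrm{TV}(\PP_0,\PP_a)\le1/5 .
\end{equation}
Every perturbation below is a finite sum of products of one-variable Lipschitz functions. Its mixed derivative therefore exists almost everywhere and integrates to its mass on rectangles.

\subsection{On an Incomplete Grid}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:grid}]
Let $D=\lceil5(K-1)\sqrt\epsilon\,\rceil$ and $s=D/(K-1)=\Theta(\sqrt\epsilon)$. Let $\cG$ consist of the grid points in $Q_0$ with $x+y\in s\mathbb Z$. Then $|\cG|=\Theta(K/\sqrt\epsilon)$.

Let $\phi$ be the continuous, odd, $1$-periodic function with slope $D-1$ within $1/(2D)$ of an integer and slope $-1$ elsewhere. Put $\zeta(t)=(\frac12-|t|)_+$ and $b(t)=\min\{1,(t+\frac12)_+\}$, and define
\[
\Psi(u,v)=b(v)(\phi(u)+\phi(v))+\zeta(Du)\zeta(v).
\]
Then $\partial_{uv}\Psi=b'(v)\phi'(u)+D\zeta'(Du)\zeta'(v)\ge-1$, since the first summand equals $D-1$ wherever the second is nonzero.

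For $a\in\cG$, put $f_a(z)=\frac{s^2}2\Psi((z-a)/s)$ on $Q$. Then $F_0+f_a$ has nonnegative mixed derivative. It equals $F_0$ on the bottom edge, and it has slope at least $\frac14-s>0$ on the left edge. So it defines a distribution $\cD_a$, with the remaining mass at $(1,1)$.

For $z\in\cG$, the arguments satisfy $u+v\in\mathbb Z$ and $Du\in\mathbb Z$. Hence $f_a(z)=\frac{s^2}8\I(z=a)$ on $\cG$, and $s^2/8>2\epsilon$. A successful algorithm therefore has $\mathrm{TV}(\PP_0,\PP_a)\ge1/3$ for every $a$. By \eqref{eq:test}, under $\cD_0$ it queries each $a\in\cG$ at least $\Omega(\epsilon^{-2})$ times in expectation.
\end{proof}

\subsection{Under a Lipschitz Payoff}

The learner may now query anywhere, at a cost proportional to the distance from a set of our choice. Let $B$ be a large multiple of $10$, and define
\[
\mathcal A=\mathbb Z^2+\Bigl\{\Bigl(\frac{w_1}B+\frac{w_2}{B^2}+\frac{w_3}{B^3},\ \frac{w_3}B+\frac{w_1}{B^2}+\frac{w_2}{B^3}\Bigr):w\in\{0,\dots,\tfrac B{10}-1\}^3\Bigr\}.
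\]

\begin{lemma}\label{lem:gadget}
There is a function $\Phi=O(1)$, supported in $[-4B^3,4B^3]^2$, such that:
\begin{enumerate}
\item[(i)] $\Phi(p-a)=\I(p=a)$ for all $a,p\in\mathcal A$;
\item[(ii)] $\partial_{uv}\Phi\ge-O(1)$;
\item[(iii)] $\sum_{a\in\mathcal A}|\Phi(z-a)|=O(1+B^8|z_1-p_1|+B^9|z_2-p_2|)$ for all $z\in\mathbb R^2$ and $p\in\mathcal A$.
\end{enumerate}
The constants do not depend on $B$.
\end{lemma}

\begin{proof}
We start from a bump and add five terms that vanish on $\mathcal A-\mathcal A$. Each term supplies mass that an earlier one lacks.

Define continuous $B$-periodic functions $E$ and $S$, linear between the ranges given. The function $E$ is even, equals $1$ on $[0,\frac14]$, and equals $0$ on $[\frac12,\frac B2]$. The function $S$ is odd, equals $0$ on $[0,\frac14]$ and at $\frac B2$, and equals $1$ on $[\frac12,\frac B4]$. Put
\[
E_k(t)=E(B^kt),\qquad S_k(t)=S(B^kt),\qquad P=E_1S_2+3S_1 .
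\]
For cutoffs, let $\chi_L(t)=\min\{1,(2-|t|/L)_+\}$ and $\psi_{l,L}(t)=\chi_L(t)\max\{-1,\min\{1,t/l\}\}$, where $l\le L$. The slope of $\psi_{l,L}$ is $1/l$ for $|t|<l$, is $-1/L$ for $L<|t|<2L$, and is $0$ otherwise. Define
\[
\Phi_0=\chi_{1/4}(u)\chi_{1/4}(v)(E_1E_2E_3)(u),\qquad\Phi_j=a_j(u)b_j(v)\bigl(U_j(u)-V_j(v)\bigr)
\]
by the following table.
\[
\begin{array}{ccccc}
\toprule
j&a_j&b_j&U_j&V_j\\
\midrule
1&\chi_B&\psi_{1,B^2}&E_1E_2S_3&E_2E_3S_1\\
2&\chi_{2B}&\psi_{2B^2,B^3}&E_1S_3&E_2S_1\\
3&\chi_{B^3}&\psi_{1,B^2}&P&P(B\,\cdot)\\
4&-\psi_{2B,B^3}&\chi_{2B^2}&P&P(B\,\cdot)\\
5&-\psi_{4B,B^2}&\chi_{2B^3}&S_1&S_2\\
\bottomrule
\end{array}
\]
Set $\Phi=\Phi_0+4\Phi_1+8\Phi_2+12\Phi_3+8\Phi_4+16\Phi_5$.

\paragraph{Property (i).}
Let $(u,v)=p-a$, and let $d_1,d_2,d_3$ be the differences of the digits. Modulo $B$, the triple $(Bu,B^2u,B^3u)$ is within $1/4$ of $(d_1,d_2,d_3)$, and $(Bv,B^2v,B^3v)$ is within $1/4$ of $(d_3,d_1,d_2)$. At such arguments $E$ returns $\I(d=0)$ and $S$ returns the sign of $d$. So $U_j(u)=V_j(v)$ for every $j$, and $\Phi_0(u,v)=\I(p=a)$.

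\paragraph{Property (ii).}
We have $S_k'(t)=|E_k'(t)|-4B^{k-1}\I(\dist(B^{k-1}t,\mathbb Z)>\frac14)$. Where $E_{k-1}>0$, the subtracted term equals $|E'_{k-1}|$. Put $G=|E_1'|+E_1|E_2'|=O(B^2)$ and $H=E_1|E_3'|=O(B^3)$. The product rule gives
\begin{gather*}
|U_1'-E_2H|\le2G,\qquad|U_2'-H|=O(B^2),\qquad G-12\le P'\le O(B^2),\\
|V_1'(v)|\le4B+BG(Bv),\qquad|V_2'|\le4B+|E_2'| .
\end{gather*}
Also $\partial_{uv}\Phi_j=a_jb_j'U_j'-a_j'b_jV_j'+O(1)$ for $j\ge1$. Write $[L,L']$ for the indicator of $\{|u|\le L,\ |v|\le L'\}$. Up to additive constants,
\begin{align*}
\partial_{uv}\Phi_0&\ge-4\,[1,1]\,(G+E_2H)(u),\\
\partial_{uv}\Phi_1&\ge[1,1]\,(E_2H)(u)-2\,[2B,1]\,G(u)-[2B,2B^2]\bigl(B^{-2}H(u)+G(Bv)\bigr),\\
\partial_{uv}\Phi_2&\ge\tfrac12[2B,2B^2]\,B^{-2}H(u)-\tfrac12[4B,2B^3]\,B^{-1}|E_2'(v)|,\\
\partial_{uv}\Phi_3&\ge[2B,1]\,G(u),\\
\partial_{uv}\Phi_4&\ge\tfrac12[2B,2B^2]\,G(Bv),\\
\partial_{uv}\Phi_5&\ge\tfrac14[4B,2B^3]\,B^{-1}|E_2'(v)| .
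\end{align*}
With the coefficients $1,4,8,12,8,16$, the right-hand sides have a nonnegative sum.

\paragraph{Property (iii).}
The bump $\Phi_0$ is supported in a box of size $B^{-3}\times1$, so it contributes $O(1)$. For $j\ge1$, the identity $U_j(p_1-a_1)=V_j(p_2-a_2)$ gives
\[
|\Phi_j(z-a)|\le\Bigl|\int_{p_1}^{z_1}|U_j'(t-a_1)|\,dt\Bigr|+\Bigl|\int_{p_2}^{z_2}|V_j'(t-a_2)|\,dt\Bigr| ,
\]
where $a_1,a_2$ here denote the coordinates of $a$. Expand the derivatives by the product rule. Bound each undifferentiated $E_k$ by the indicator of its support, and each undifferentiated $|S_k|$ by $1$. This bounds $|U_j'|$ and $|V_j'|$ by $1$-periodic step functions with steps of length $B^{-3}/4$. Their integrals over a period are $O(1)$ for $U_1,U_3,U_4,U_5$, and $O(B)$ for $U_2$ and every $V_j$.

As the digits range over all triples, each coordinate of $a$ takes distinct values in $B^{-3}\mathbb Z$ modulo $1$. Summing a step function over these shifts gives at most $4B^3$ times its integral. For each triple, the number of integer translates with $\Phi_j(z-a)\ne0$ is $O(B^4)$ if $j\le2$ and $O(B^5)$ if $j\ge3$. Multiplying these bounds gives $O(B^8)$ in the first coordinate and $O(B^9)$ in the second.
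\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:regret}]
Let $A$ be the image of $\mathcal A$ under $(u,v)\mapsto(B^{-9}u,B^{-8}v)$. With distances in $\ell_1$, define the payoff
\[
g(x,y)=\tfrac12\bigl(1-x-y-\dist((x,y),A)\bigr).
\]
Under $\cD_0$, every point of $A\cap Q_0$ is optimal with value $1/8$, and any $z$ has gap at least $\dist(z,A)/8$. There are $\Theta(B^{20})$ points in $A\cap Q_0$. For each such $a$, put
\[
f_a(z)=\epsilon\,\Phi\bigl(B^9(z_1-a_1),B^8(z_2-a_2)\bigr),\qquad\epsilon=c_1B^{-17}.
\]
This function is supported in the interior of $Q$. By (ii), $F_0+f_a$ is a CDF if $c_1$ is a small constant. By (iii),
\begin{equation}\label{eq:info}
\sum_af_a(z)^2=O\bigl(\epsilon^2+\epsilon\dist(z,A)\bigr).
\end{equation}

Let $B$ be the least multiple of $10$ with $B^{54}\ge c_2T$, for a large constant $c_2$. Then $\epsilon T=\Theta(T^{37/54})$. Suppose an algorithm has regret at most $\epsilon T$ under $\cD_0$. Then $\E_0\sum_t\dist(z_t,A)\le8\epsilon T$. By \eqref{eq:info}, some $a$ has
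\[
\E_0V_a=O(\epsilon^2T/B^{20})=O(T/B^{54})\le1/100 .
\]
By Markov's inequality and \eqref{eq:test}, $\PP_a(V_a\le1)\ge3/4$.

Under $\cD_a$, the point $a$ has value at least $1/8+\epsilon/3$, while any $z$ has value at most $1/8+|f_a(z)|$. If $V_a\le1$, at most $36/\epsilon^2\le T/2$ rounds have $|f_a(z_t)|>\epsilon/6$. Each other round has gap at least $\epsilon/6$. So the regret under $\cD_a$ is at least $\epsilon T/16$.
\end{proof}

\section{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:regret}]
Round a comparator $z$ to $\cG^U(T+1)$, upward if $g(z)\ge0$ and downward otherwise. This loses at most $2/T$ per round. So we may take all actions and outcomes on this grid, which makes the game finite. By the minimax theorem, it suffices to bound the expected regret under an arbitrary known prior on sequences $X_1,\dots,X_T$. Let $a^\star$ be the best grid point for the sequence.

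In round $t$, condition on the history. Let $\bar F$ be the CDF of $X_t$, and let $F_a$ be its CDF given also $a^\star=a$. Put $\epsilon=T^{-5/16}$. Apply Lemma~\ref{lem:design} with reference $\bar F$ at every level $\rho=2^j\epsilon\le4$, $j\ge0$, and let $\pi=\sum_\rho\pi_\rho$. With $\Lambda=2T^\eta\epsilon^{-11/5}$,
\[
\sum_z\pi(z)\le\Lambda,\qquad\sum_z\pi(z)\Delta(z)\le\epsilon\Lambda .
\]
Play each $z$ with probability $\pi(z)/\Lambda$, and put the remaining probability on a point of gap zero. Then $\E\Delta(z_t)\le\epsilon$.

For any $a$, the least level $\rho\ge\Delta(a)$ satisfies $\rho/2\le\Delta(a)+\epsilon$. So the conditional regret in round $t$ is
\begin{align*}
&\sum_a\PP(a^\star=a)\bigl[g(a)(F_a(a)-\bar F(a))-\Delta(a)\bigr]+\E\Delta(z_t)\\
&\qquad\le2\epsilon+\sum_{a,z}\PP(a^\star=a)\,\pi(z)\,(F_a(z)-\bar F(z))^2\ \le\ 2\epsilon+\tfrac12\Lambda I_t .
\end{align*}
Here $I_t$ is the mutual information between $a^\star$ and the action and bit of round $t$, given the history, and the last step is Pinsker's inequality. By the chain rule, $\E\sum_tI_t\le2\ln(T+1)$. The regret is therefore at most
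\[
2+2\epsilon T+\Lambda\ln(T+1)=O(T^{11/16+\eta}\ln T).
\]
Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
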